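\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}

\title{A summation-free proof of the $O(1/t)$ convergence rate for the projected stochastic subgradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a shorter proof of the $O(1/t)$ bound of Lacoste-Julien, Schmidt and Bach for the projected stochastic subgradient method with weighted averaging, under the same assumptions and with the same constant. Up to a second-order term, the error after an iteration is at most a convex function of the step size, which equals the previous error at $0$ and is nonpositive at $1/\mu$. Bounding this function by its chord replaces the weighted telescoping sum. The resulting induction also extends to averaging schemes for which that sum does not cancel.
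\end{abstract}

\section{Introduction}

Let $f$ be $\mu$-strongly convex on a closed convex set $K$, with minimizer $w^\ast\in K$. Thus, for $u,w\in K$ and any subgradient $f'(w)$,
\begin{equation}\label{eq:sc}
f(u)\geqslant f(w)+f'(w)^\top(u-w)+\frac{\mu}{2}\|u-w\|^2 .
\end{equation}
The setting is that of Lacoste-Julien, Schmidt and Bach~\cite{lsb}. Starting from a possibly random $w_0\in K$, the method computes
\[
w_t=\Pi_K(w_{t-1}-\gamma_t g_t),\qquad t\geqslant 1 .
\]
The sequences $(w_t)$ and $(g_t)$ are adapted to a filtration $(\mathcal F_t)_{t\geqslant 0}$, and
\begin{itemize}
\item[(a)] $\Pi_K$ maps a point to the nearest point of $K$,
\item[(b)] $\E(g_t|\mathcal F_{t-1})=f'(w_{t-1})$ almost surely, for some subgradient $f'(w_{t-1})$,
\item[(c)] $\E\|g_t\|^2\leqslant B^2$.
\end{itemize}
The main theorem of~\cite{lsb} concerns the step size and the average
\[
\gamma_t=\frac{2}{\mu(t+1)},\qquad a_t=\frac{2}{t(t+1)}\sum_{s=1}^{t}s\,w_{s-1}
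\]
(our $a_t$ is written $\bar w_{t-1}$ there). It states that, for all $T\geqslant 1$,
\begin{equation}\label{eq:main}
\E f(a_T)-f(w^\ast)+\frac{\mu}{2}\,\E\|w_T-w^\ast\|^2\leqslant\frac{2B^2}{\mu(T+1)} .
\end{equation}
We prove this in Section~\ref{sec:new}, using the average only through its online form
\begin{equation}\label{eq:avg}
a_t=(1-\rho_t)a_{t-1}+\rho_t w_{t-1},\qquad a_0=w_0,
\end{equation}
in which $\rho_t=2/(t+1)=\mu\gamma_t$.

\section{Motivating example}

For the support vector machine~\cite{pegasos,lsb}, the objective is $f(w)=\E\,\ell(y,w^\top x)+\frac{\mu}{2}\|w\|^2$ and there is no constraint. Given a sample $(x_t,y_t)$, the update can be written
\[
w_t=(1-\rho_t)w_{t-1}+\rho_t z_t,\qquad z_t=-\frac1\mu\,\ell'(y_t,w_{t-1}^\top x_t)\,x_t .
\]
Comparing with~\eqref{eq:avg}, we see that the iterate and the average each travel the \emph{same} fraction $\rho_t$ of a segment. This suggests treating that fraction as a variable and looking only at its extreme values, $0$ and $1$. We do so below for general $f$ and $K$.

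\section{Convergence analysis}

We translate so that $w^\ast=0$ and $f(w^\ast)=0$. The left-hand side of~\eqref{eq:main} is then $e_T$, where
\[
e_t=\E\Big[f(a_t)+\frac{\mu}{2}\|w_t\|^2\Big].
\]
All expectations below are finite (Appendix~\ref{sec:finite}).

\subsection{Classical analysis}\label{sec:old}

We recall the proof in~\cite{lsb} for comparison only. It expands $\|w_t\|^2$, applies (a)--(c) and~\eqref{eq:sc}, and solves for the function value to obtain
\[
\E f(w_{t-1})\leqslant\frac{\gamma_tB^2}{2}+\frac{\gamma_t^{-1}-\mu}{2}\,\E\|w_{t-1}\|^2-\frac{\gamma_t^{-1}}{2}\,\E\|w_t\|^2 .
\]
It then inserts the step size and multiplies by $t$. This turns the two distance coefficients into $\mu(t-1)t/4$ and $\mu t(t+1)/4$, which match from one inequality to the next. The terms in $B^2$ are bounded by a constant, the $T$ inequalities are added, and the total is divided by $T(T+1)/2$. The average enters at the very end, through Jensen's inequality for $T$ points.

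\subsection{New analysis}\label{sec:new}

Fix $t\geqslant1$, write $a,w,g$ for $a_{t-1},w_{t-1},g_t$, and consider the convex function
\[
\varphi(\rho)=\E\Big[f\big((1-\rho)a+\rho w\big)+\frac{\mu}{2}\|w\|^2-\rho\,g^\top w\Big],\qquad 0\leqslant\rho\leqslant1 .
\]
We have $\varphi(0)=e_{t-1}$, and $\varphi(1)\leqslant0$ by (b) and~\eqref{eq:sc} with $u=0$. Since $0\in K$, projecting does not increase the norm, so $\|w_t\|^2\leqslant\|w-\rho_tg/\mu\|^2$. Expanding this square and using (c), then bounding $\varphi$ by its chord, we get
\begin{equation}\label{eq:rec}
e_t\;\leqslant\;\varphi(\rho_t)+\frac{\rho_t^2B^2}{2\mu}\;\leqslant\;(1-\rho_t)\,e_{t-1}+\frac{\rho_t^2B^2}{2\mu}.
\end{equation}
Let $C=2B^2/\mu$. As $\rho_1=1$, we have $2e_1\leqslant C/2\leqslant C$. If $t\geqslant2$ and $te_{t-1}\leqslant C$, then~\eqref{eq:rec} gives
\[
(t+1)\,e_t\;\leqslant\;(t-1)\frac{C}{t}+\frac{C}{t+1}\;\leqslant\;C .
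\]
This proves~\eqref{eq:main} by induction.\hfill\rule{1.5ex}{1.5ex}

\medskip
Both parts of $e_T$ are nonnegative, so in the original coordinates we also have
\[
\E f(a_T)-f(w^\ast)\leqslant\frac{2B^2}{\mu(T+1)}
\qquad\text{and}\qquad
\E\|w_T-w^\ast\|^2\leqslant\frac{4B^2}{\mu^2(T+1)} .
\]

\section{Other averaging schemes}\label{sec:other}

This section is not needed for~\eqref{eq:main}. The experiments in~\cite{lsb} pair the step size $1/(\mu t)$ with the weights $t$ and $t^2$, so that $\rho_t\neq\mu\gamma_t$. The sum in Section~\ref{sec:old} then fails to cancel, and~\cite{lsb} indicates a longer proof that relies on a separate estimate of the distances. An induction of the above kind does without that estimate.

Allow any deterministic $\gamma_t>0$ and any deterministic $\rho_t\in[0,1]$ in~\eqref{eq:avg}. For $\kappa>0$, set
\[
e^\kappa_t=\E\Big[f(a_t)+\frac{\kappa}{2}\|w_t\|^2\Big].
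\]
With $a,w,g$ as before, convexity of $f$ and expansion of the square give
\[
e_t^\kappa\leqslant\E\Big[(1-\rho_t)f(a)+\rho_tf(w)+\frac{\kappa}{2}\|w\|^2-\kappa\gamma_t\,g^\top w\Big]+\frac{\kappa\gamma_t^2B^2}{2}.
\]
Suppose that $\rho_t\leqslant\kappa\gamma_t$. After we substitute $\E\,g^\top w\geqslant\E[f(w)+\frac\mu2\|w\|^2]$, the coefficient of $f(w)$ is nonpositive. We may therefore also substitute $f(w)\geqslant\frac\mu2\|w\|^2$, which is strong convexity at the minimizer. The coefficient of $\frac\kappa2\|w\|^2$ becomes $1-2\mu\gamma_t+\mu\rho_t/\kappa$, and hence
\begin{equation}\label{eq:gen}
e_t^\kappa\leqslant(1-\theta_t)\,e_{t-1}^\kappa+\frac{\kappa\gamma_t^2B^2}{2}
\qquad\text{whenever}\quad
\theta_t\leqslant\min\Big\{\rho_t,\;2\mu\gamma_t-\frac{\mu\rho_t}{\kappa}\Big\}.
\end{equation}

Now let $\gamma_t=1/(\mu t)$, and assume that $3/(2t+1)\leqslant\rho_t\leqslant m/t$ for all $t\geqslant1$. We can take $\kappa=2m\mu$ and $\theta_t=3/(2t+1)$, because the second entry of the minimum is then at least $3/(2t)$. Put $C=3mB^2/\mu$. If $(t-1)e^\kappa_{t-1}\leqslant C$, which is trivial for $t=1$, then
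\[
t\,e_t^\kappa\leqslant\frac{2t}{2t+1}\,C+\frac{C}{3t}\leqslant C .
\]
Thus, for all $T\geqslant1$,
\begin{equation}\label{eq:poly}
\E f(a_T)-f(w^\ast)\leqslant\frac{3mB^2}{\mu T}.
\end{equation}
This covers the following two families.
\begin{itemize}
\item[--] {\bf Weight $t^k$ on $w_{t-1}$, with $k\geqslant1$.} Here $1/\rho_t=\sum_{s=1}^t(s/t)^k$ lies between $t/(k+1)$ and $(t+1)/2\leqslant(2t+1)/3$. So~\eqref{eq:poly} holds with $m=k+1$. The schemes {\bf W} and {\bf W$^2$} of~\cite{lsb} are the cases $k=1$ and $k=2$.
\item[--] {\bf Polynomial-decay averaging~\cite{sz}.} Here $\rho_t=(\eta+1)/(t+\eta)$, and~\eqref{eq:poly} holds with $m=\eta+1$ for every real $\eta\geqslant1/2$. The constant is $3(\eta+1)$. In~\cite[Theorem~4]{sz}, which treats integers $\eta\geqslant1$, it exceeds $58\eta(\eta+1)$.
\end{itemize}

\section{Discussion}

\begin{itemize}
\item[--] Rates of order $1/t$ were obtained before~\cite{lsb} with epochs~\cite{hk} and with suffix averaging~\cite{rss}, and independently with polynomial-decay averaging~\cite{sz}. The simplest earlier proof of~\eqref{eq:main} that we know is the original one, which is also the one in Bubeck's monograph~\cite{bubeck}. Later treatments keep the weighted sum. Nedi\'c and Lee~\cite{nl} divide by the squared step size before summing. Bansal and Gupta~\cite{bg}, who use potentials and steps $1/(\mu t)$, multiply by $t$ before summing. Kulunchakov and Mairal~\cite[Lemma~C.8]{km} bound a quantity of the same form as $e_t$ by dividing by a product of contraction factors and summing. Grimmer and Li~\cite{gl} obtain a stronger, primal-dual statement from a weighted sum of quadratic lower models.

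\item[--] The proof in~\cite{lsb} was already short, and ours rests on the same elementary facts, namely (a)--(c) and strong convexity. What disappears is everything built on top of them: the intermediate inequality for $\E f(w_{t-1})$, the multiplier that makes consecutive coefficients match, the telescoping sum and the final use of Jensen's inequality. In their place are one chord and a one-line induction whose hypothesis is the theorem itself. Unrolling~\eqref{eq:rec} would bring back the weights $t$, but there is no need to unroll it.

\item[--] The idea of tracking the objective at a running average together with a squared distance is not ours. The closest work we know is that of Wilson, Recht and Jordan~\cite[Proposition~12]{wrj}. They use such a Lyapunov function for a strongly convex quasi-monotone method, a different algorithm that queries subgradients at the average. Taylor and Bach~\cite[Theorem~6]{tb} use one for averaged stochastic gradient on smooth functions without strong convexity. We have not seen~\eqref{eq:main} proved in this way, nor its one-step estimate read off from the endpoints of $\varphi$. The second use of strong convexity in Section~\ref{sec:other} is borrowed from~\cite[Lemma~1]{rss}.

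\item[--] The recursion~\eqref{eq:rec} and the induction that solves it are those of the usual analysis of the Frank--Wolfe method~\cite{jaggi}. This agrees with the duality between subgradient and conditional gradient methods found by Bach~\cite{bach} and developed by Pe\~na~\cite{pena}. That duality concerns a mirror descent iteration which differs from the projected method when constraints are active. No dual problem is needed here.

\item[--] Inequality~\eqref{eq:rec} holds for any deterministic $\rho_t=\mu\gamma_t\in(0,1]$, so it can also be used to find the step size. Given a bound $e_{t-1}\leqslant\varepsilon$ with $0<\varepsilon\leqslant B^2/\mu$, the best choice is $\rho_t=\mu\varepsilon/B^2$. The next bound is then $\varepsilon'=\varepsilon-\mu\varepsilon^2/(2B^2)$, which satisfies $1/\varepsilon'\geqslant1/\varepsilon+\mu/(2B^2)$. This accounts for both the rate $2B^2/(\mu t)$ and the choice $\rho_t\approx2/t$.
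\end{itemize}

\appendix

\section{Finiteness of the expectations}\label{sec:finite}

The classical analysis and the new one both need their expectations to be finite. We check that this requires no further assumption, even on $w_0$. Keep the normalization $w^\ast=0$ and $f(w^\ast)=0$, and let $w=w_{t-1}$ and $v=\E(g_t|\mathcal F_{t-1})$. Then $\E\|v\|^2\leqslant B^2$ by (c), and~\eqref{eq:sc} gives
\[
f(w)+\frac{\mu}{2}\|w\|^2\leqslant v^\top w\leqslant\frac{1}{\mu}\|v\|^2+\frac{\mu}{4}\|w\|^2 .
\]
Since $f\geqslant0$ on $K$, both $f(w)$ and $\|w\|^2$ are integrable. Hence so is $g_t^\top w$, and $\E\,g_t^\top w=\E\,v^\top w$ because $w$ is $\mathcal F_{t-1}$-measurable. Finally, $f$ is nonnegative and convex, so it is integrable at every convex combination of iterates.

\end{document}
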